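# On the Number of Intermediate Minimizations Needed by Multiplier Methods with Bounded Penalty

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Near a nonsingular solution of a smooth problem, and with a suitable fixed penalty constant, the Hestenes–Powell multiplier method converges linearly and the second-order method of Buys [1] converges quadratically; see Tapia [2]. Hoa [3] considered general multiplier update formulae and studied which local properties survive approximate minimization. Bertsekas [4] showed that second-order methods converge from any given initial multiplier once the penalty constant is large enough. For a bounded penalty, these results do not say how long it takes to reach the region of quadratic convergence, or how much a better update formula could help.

For unconstrained minimization the corresponding question was answered, up to a logarithm, by Arjevani, Shamir and Shiff [5]. For a $\lambda$-strongly convex function with $M$-Lipschitz Hessian, and initial distance $D$, the number of steps is of order $(MD/\lambda)^{2/7}$. A multiplier method, however, evaluates the *conjugate* of the function whose Hessian is Lipschitz, and we shall see that the exponent is different. Conjugation is also used in the recent lower bound of Zhou, Chen, Luo and Liu [6], which concerns nonconvex minimax problems.

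In this paper we consider strongly convex problems with linear constraints whose primal functional has an $M$-Lipschitz Hessian. The dimension is unrestricted and the penalty constants are at most $C$. Buys' method converges quadratically once the constraint violation is at most $C/M$. Let $D$ bound the initial violation and let $R$ bound the initial multiplier error. We prove that the least worst-case number of intermediate minimizations needed to reach violation $C/M$ is, up to logarithmic factors,

$$(MD/C)^{1/2}\quad\text{in terms of } D,\qquad\qquad (MR/C^2)^{1/4}\quad\text{in terms of } R .$$

The standard estimates for the damped Newton method and for the best first-order methods give the exponents $1$ and $1/2$, respectively.

The upper bounds (Proposition 2.3) assume exact minimization and follow quickly from known algorithms. The main result is the lower bound (Proposition 4.1). It covers every update formula that uses derivatives, of any order, at the intermediate minimizers, even with memory and randomization. It also shows that, until almost $(MR/C^2)^{1/4}$ minimizations have been made, no such formula improves on the worst-case violation of accelerated first-order updates by more than a logarithmic factor.

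**II. Multiplier methods and an upper bound.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $m\le n$. Its augmented Lagrangian and its *primal functional* are

$$L(x,u,C)=f(x)+u^Tg(x)+\tfrac C2\|g(x)\|^2,\qquad p(y)=\min\{f(x):g(x)=y\}.$$

Norms are Euclidean unless marked otherwise.

DEFINITION 2.1. Problem (1) belongs to the class $\mathcal P(M)$ if $f$ is strongly convex and twice continuously differentiable, $g$ is affine and onto, and $\|\nabla^2p(y)-\nabla^2p(y')\|\le M\|y-y'\|$ for all $y,y'$.

Fix $C>0$. For such a problem let $x(u)$ minimize $L(\cdot,u,C)$, and put $h(u)=L(x(u),u,C)$ and $y=g(x(u))$. Then

$$\nabla p(y)+u+Cy=0,\qquad \nabla h(u)=y,\qquad \nabla^2h(u)=-(\nabla^2p(y)+CI)^{-1}.$$

Thus $h$ is concave, $\nabla h$ is $1/C$-Lipschitz, and $h$ is maximized by the Lagrange multiplier $u^*=-\nabla p(0)$. Buys' update is the Newton step

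$$U_B(u)=u-\nabla^2h(u)^{-1}\nabla h(u)=-\nabla p(y)+\nabla^2p(y)y .$$

Put $\delta(u)=M\|g(x(u))\|/C$. Taylor's formula gives

$$\|U_B(u)-u^*\|\le \tfrac M2\|y\|^2,\qquad \delta(U_B(u))\le\tfrac12\delta(u)^2. \tag{2}$$

So convergence is quadratic from any $u$ with $\delta(u)\le1$. For $\delta>1$, the same calculation shows that the step damped by the factor $1/\delta$ lowers $\delta$ by at least $1/2$.

DEFINITION 2.2. A *generalized multiplier method with penalty bound* $C$ performs the following steps for $k=1,2,\dots$

Step 1. Choose $u^k\in\mathbb R^m$ and $C_k\in[0,C]$. These may be any measurable functions of all data recorded so far and of a random variable independent of the problem.

Step 2. Find the minimizer $x^k$ of $L(\cdot,u^k,C_k)$. Record $x^k$, together with the values and all existing derivatives of $f$ and $g$ at $x^k$.

The Hestenes–Powell, projection, Buys and Tapia updates treated in [3] all give methods of this kind.

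We take $0$ as the initial estimate of the multiplier, which can be arranged by adding a term $u^Tg$ to $f$. We assume one of the bounds

$$\text{(a)}\ \ \|g(x(0))\|\le D,\qquad\qquad\text{(b)}\ \ \|u^*\|\le R, \tag{3}$$

and write $\kappa=MD/C$ and $\Lambda=MR/C^2$. The method may know the dimensions and these constants.

Let $T_a$ be the least $T$ for which some method achieves $\min_{k\le T}\|g(x^k)\|\le C/M$, with probability at least $1/2$, on every problem in $\mathcal P(M)$ that satisfies (3a). Define $T_b$ in the same way with (3b).

PROPOSITION 2.3. *If $\kappa\ge1$, then $T_a\le25\kappa^{1/2}$. If $\Lambda\ge1$, then $T_b\le53\Lambda^{1/4}$. Both bounds are achieved by deterministic methods with $C_k=C$ that use derivatives of order at most two.*

Proof. We use two published estimates. Starting at $u$, Nesterov's fast gradient method [7, Theorem 4.4] finds, with $k$ gradients, a point $u'$ such that

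$$h(u^*)-h(u')\le \frac{2\|u-u^*\|^2}{C(k+1)^2}.$$

Starting at $u'$, the method of Kim and Fessler [8, Theorem 6.1] finds, with $k$ gradients, a point $u''$ such that

$$\|\nabla h(u'')\|^2\le\frac{4\,(h(u^*)-h(u'))}{C(k+1)^2}.$$

Running the two in succession was proposed in [9]. With $2k+1$ minimizations, the last one at $u''$, we obtain

$$\|g(x(u''))\|\le\frac{4\|u-u^*\|}{Ck^2}. \tag{4}$$

Suppose that $x(u)$ is known and $\delta=\delta(u)>1$. Start this procedure at $U_B(u)$ with $k=\lceil2\sqrt\delta\,\rceil$. By (2) and (4), the new value of $\delta$ is at most $2\delta^2/k^2\le\delta/2$. The cost is at most $7\sqrt\delta$ minimizations. Repeating until $\delta\le1$ costs at most $7\sqrt\delta/(1-2^{-1/2})\le24\sqrt\delta$. One more minimization, at $u=0$, gives the first bound.

Under (3b), first apply (4) with $u=0$ and $k=\lceil\Lambda^{1/4}\rceil$. This costs at most $5\Lambda^{1/4}$ and gives $\delta\le4\Lambda^{1/2}$. The remaining cost is at most $48\Lambda^{1/4}$. ∎

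**III. An auxiliary convex function.** As usual for lower bounds [5], [10], [11], we use a chain of variables that can be discovered only a few at a time. Here the chain has to stay hidden from a complete minimization of the augmented Lagrangian, while the third derivative of the primal function stays small.

From now on $N$ is a sufficiently large even integer, and $K$ denotes absolute constants that may change from line to line. We write $\nabla^3F(x)[v]$ for the third derivative of $F$ at $x$ in the direction $v$. Put

$$\rho=N^9,\qquad\theta=\frac1{46\log_2N},\qquad\alpha=\frac1{1+\theta},$$

so that $1-\alpha=\alpha\theta$. For $a\in(0,\infty)^N$ let $a_{N+1}=1$, $A_i=a_i^\alpha$ and $A_0=A_1$, and define

$$W(a)=\frac1{2\alpha^2}\sum_{i=1}^N(A_i-A_{i+1})^2 .$$

The convexity of such expressions is known as hidden convexity [12]. We need a quantitative form of it. Let $\gamma(\tau)=1-\theta+\theta\tau-\tau^\theta$, which is nonnegative for $\tau>0$. Expansion in powers of $\tau$ gives

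$$\gamma(e^\tau)\ge\theta\tau^2/4\qquad(\tau\ge0). \tag{5}$$

LEMMA 3.1. *Let $v\in\mathbb R^N$, $v_{N+1}=0$, $s_i=v_i/a_i$ and $\omega_i=A_i^{-2\theta}v_i$. Let $E_i$ and $F_i$ be the second and third derivatives of the $i$-th term of $W$ in the direction $v$. Then*

$$E_i=(A_iA_{i+1})^\theta(\omega_i-\omega_{i+1})^2+A_i^{2\theta}\gamma\Big(\frac{A_{i+1}}{A_i}\Big)\omega_i^2+A_{i+1}^{2\theta}\gamma\Big(\frac{A_i}{A_{i+1}}\Big)\omega_{i+1}^2, \tag{6}$$

$$|F_i|\le3(|s_i|+|s_{i+1}|)E_i. \tag{7}$$

*In particular, $W$ is convex.*

Proof. Write $A,B,s,s'$ for $A_i,A_{i+1},s_i,s_{i+1}$. Put $X=As-Bs'$ and $Y=\sqrt{AB}\,(s-s')$. A dot denotes differentiation in the direction $v$. We have $\dot A=\alpha As$, $\dot s=-s^2$ and $\ddot A=-\alpha^2\theta As^2$. Since $(A-B)(As^2-Bs'^2)=X^2-Y^2$, it follows that

$$E_i=(1-\theta)X^2+\theta Y^2.$$

Substituting $As=A^\theta\omega_i$ and $Bs'=B^\theta\omega_{i+1}$ gives (6). Differentiating once more,

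$$F_i=-2\alpha\theta(1-\theta)X(As^2-Bs'^2)-(2-\alpha)\theta(s+s')Y^2 .$$

By symmetry we may assume $B\le A$. Then

$$|As^2-Bs'^2|=|Xs+Bs'(s-s')|\le(|s|+|s'|)(|X|+|Y|).$$

Hence $|F_i|\le3\theta(|s|+|s'|)(X^2+Y^2)$, which implies (7). ∎

Fix a convex $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. For $t\in\mathbb R^N$ put $a_i=e^{\chi(t_i)}$, and let $a_i',a_i''$ be the derivatives with respect to $t_i$. Then $a_i\ge1$, $0\le a_i'\le a_i$ and $t_i\le2+\ln a_i$. Moreover, $a_i>1$ implies $t_i>1$. Define $\xi=t+\nabla W(a)$, that is,

$$\xi_i=t_i+\alpha^{-1}A_i^{-\theta}(2A_i-A_{i-1}-A_{i+1}). \tag{8}$$

One may think of $a_i$ as a potential on a path, of $\xi_i$ as the current fed into node $i$, and of $t_i$ as the current leaking from that node.

LEMMA 3.2. *The map $t\mapsto\xi$ is a $C^\infty$ diffeomorphism of $\mathbb R^N$. There is a convex $C^\infty$ function $\psi\ge0$ with $\psi(0)=0$ and $\nabla\psi(\xi)=a-\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. If $\|\xi\|\le2\rho$, then*

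$$a_i\le N^{23},\qquad 1\le A_i^{2\theta}\le2,\qquad\|\nabla\psi(\xi)\|\le4N^2\|\xi\|. \tag{9}$$

Proof. Since $(a_i-1)t_i\ge0$, $W$ is convex and $W(\mathbf 1)=0$, we have $(a-\mathbf 1)^T\xi\ge W(a)$. Let $\bar a=\max_i a_i$. The mean value theorem and the Cauchy–Schwarz inequality give

$$\alpha^2\bar a^{-2\theta}(a_i-1)^2\le(A_i-1)^2\le2\alpha^2NW(a).$$

Summing over $i$, we obtain $\|a-\mathbf 1\|\le2N^2\bar a^{2\theta}\|\xi\|$. As $2\theta\le1/2$, this gives $\sqrt{\bar a}\le1+2N^2\|\xi\|$. Now (9) follows, because $N^{46\theta}=2$. By (8) we also see that $t$ is bounded whenever $\xi$ is bounded.

The matrices $H=\nabla^2W(a)$ and $P=\operatorname{diag}(a_i')$ are positive semidefinite, so the Jacobian $I+HP$ is invertible. A proper local diffeomorphism of $\mathbb R^N$ is a diffeomorphism, by Hadamard's theorem. The Jacobian of $\xi\mapsto a$ is

$$P(I+HP)^{-1}=P^{1/2}(I+P^{1/2}HP^{1/2})^{-1}P^{1/2},$$

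which is symmetric and positive semidefinite. Thus $a-\mathbf 1$ is the gradient of a convex function $\psi$, which we normalize by $\psi(0)=0$. The point $t=0$ gives $\xi=0$ and $a=\mathbf 1$, so $\psi\ge0$. ∎

The next lemma is the central estimate. The terms with $\gamma$ in (6), which would vanish for $\alpha=1$, serve to control the nodes beyond which the potential rises steeply.

LEMMA 3.3. *Put $M_0=N^{3/2}\ln^2N$. If $\|\xi\|\le2\rho$, then for every $\eta\in\mathbb R^N$*

$$|\nabla^3\psi(\xi)[\eta]|\le K\ln^2N\,\|\eta\|_1^3\le KM_0\|\eta\|^3 .$$

Proof. Let $\|\eta\|_1=1$, and let a dot denote differentiation as $\xi$ moves in the direction $\eta$. Put $v=\dot a=P\dot t$. Then $\dot t+Hv=\eta$ and $\nabla^3\psi[\eta]=\eta^T\dot v$. Differentiate the first equation and multiply by $v^T$. Using $\dot v_i=a_i'\ddot t_i+a_i''\dot t_i^2$, we find

$$\nabla^3\psi(\xi)[\eta]=\sum_i a_i''\dot t_i^3-\sum_iF_i. \tag{10}$$

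By (6), the quadratic form $v^THv$ is identically equal to $\sum c_i(\omega_i-\omega_{i+1})^2+\sum d_i\omega_i^2$, where $c_i\ge1$ and $d_i\ge\gamma(A_{i+1}/A_i)$. Put $J_i=c_i(\omega_i-\omega_{i+1})$ and $J_0=0$. The equation $\dot t+Hv=\eta$ becomes

$$J_i-J_{i-1}+d_i\omega_i+A_i^{2\theta}\dot t_i=A_i^{2\theta}\eta_i. \tag{11}$$

For any numbers $\sigma_i$ with $\sigma_{N+1}=0$, summation by parts and (9) give

$$\sum_iJ_i(\sigma_i-\sigma_{i+1})+\sum_i(d_i\omega_i+A_i^{2\theta}\dot t_i)\sigma_i\le2\max_i|\sigma_i|. \tag{12}$$

Take $\sigma_i=\operatorname{sign}\dot t_i$. Since $\omega_i$ is a nonnegative multiple of $\dot t_i$, we have $\sigma_i\omega_i=|\omega_i|$, and the first sum is nonnegative. Hence

$$\sum_i\big(d_i|\omega_i|+A_i^{2\theta}|\dot t_i|\big)\le2. \tag{13}$$

Adding the first $i$ equations (11) now gives $|J_i|\le4$. Since $\omega_{N+1}=0$, we get

$$|\omega_i-\omega_{i+1}|\le4,\qquad|\omega_i|\le4N. \tag{14}$$

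We claim that

$$\omega_i^2\le Ka_i/\theta. \tag{15}$$

Let $l=\lfloor\sqrt{\theta a_i}\rfloor$. The claim is clear if $|\omega_i|\le8l$. Otherwise (14) shows that $i+l\le N$ and that $|\omega_j|\ge|\omega_i|/2$ for $i\le j\le i+l$. Also $|\dot t_j|\ge|v_j|/a_j\ge|\omega_j|/a_j$. Therefore (13) yields

$$\Sigma:=\sum_{j=i}^{i+l}\Big(d_j+\frac1{a_j}\Big)\le\frac4{|\omega_i|}.$$

If $a_j\le e^2a_i$ throughout this range, then $\Sigma\ge(l+1)/(e^2a_i)\ge e^{-2}\sqrt{\theta/a_i}$. If not, then $l\ge1$ and $A_j>eA_i$ for some $j$ in the range. The positive parts of the $l$ numbers $\ln(A_{j+1}/A_j)$, $i\le j<i+l$, then add up to at least $1$. By (5) and the Cauchy–Schwarz inequality, $\Sigma\ge\theta/(4l)\ge\frac14\sqrt{\theta/a_i}$. In both cases (15) follows.

Consider the first sum in (10). A term with $t_i\le2$ has absolute value at most $K|\dot t_i|^3$. If $t_i>2$, then $a_i''=a_i'=a_i$, and the absolute value is $|\dot t_i|v_i^2/a_i\le K|\dot t_i|/\theta$. By (13), the absolute value of the sum is at most $K/\theta$.

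For the second sum put $\Omega_i=1+\max(|\omega_i|,|\omega_{i+1}|)$. By (15),

$$|s_i|(1+|\omega_i|)\le2|\omega_i|(1+|\omega_i|)/a_i\le K/\theta.$$

Together with (14) this gives $|s_i|+|s_{i+1}|\le K/(\theta\Omega_i)$. Next take $\sigma_i=\operatorname{sign}(\omega_i)\ln(1+|\omega_i|)$ in (12). The second sum there is nonnegative, so the mean value theorem gives

$$\sum_i c_i(\omega_i-\omega_{i+1})^2/\Omega_i\le2\ln(1+4N).$$

Consequently $\sum E_i/\Omega_i\le2\ln(1+4N)+\sum d_i|\omega_i|\le K\ln N$. By (7), $\sum|F_i|\le K\theta^{-1}\ln N\le K\ln^2N$. ∎

Let $\Pi_k$ be the projection of $\mathbb R^N$ that keeps the first $k$ coordinates and sets the others to zero. Put $r=\lceil80\ln N\rceil+1$. Let $\beta\in\mathbb R^N$ have its first $N/2$ coordinates equal to $136\ln N$ and the others equal to $0$.

LEMMA 3.4. *Let $\|\xi\|\le2\rho$, $1\le k\le N-r$ and $1\le\lambda\le2$. Suppose that*

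$$|\partial_j\psi(\xi)+\lambda\xi_j|\le\tfrac12\qquad(k<j\le N). \tag{16}$$

*Then $\psi=\psi\circ\Pi_{k+r}$ in a neighborhood of $\xi$, and $\|\xi-\beta\|\ge\|\beta\|/4$.*

Proof. Let $j>k$. If $a_j>1$, then $t_j>1$, while (16) gives $\xi_j\le1-a_j/2$. By (8),

$$A_{j-1}-2A_j+A_{j+1}=\alpha A_j^\theta(t_j-\xi_j)\ge A_j/3 .$$

If $a_j=1$, the left side is nonnegative because all $A_i\ge1$. So the sequence $A_k,\dots,A_{N+1}$ is convex and ends at its least value $1$. It is therefore nonincreasing, and $A_{j-1}\ge\frac43A_j$ whenever $j>k$ and $a_j>1$. For such $j$, (9) gives $(4/3)^{j-k}\le N^{23}$, hence $j-k<80\ln N$. Thus $a_j=1$ for $j\ge k+r-1$.

For $j\ge k+r$ we now have $t_j=\xi_j\le1/2$. At all points close to $\xi$ it follows that $t_j<1$ for $j\ge k+r$, and hence $\xi_j=t_j$ for $j>k+r$. At such a point, shrink the coordinates $t_j$, $j>k+r$, linearly to zero. This changes neither $a$ nor $\xi_1,\dots,\xi_{k+r}$. It does not change $\psi$ either, since $\partial_j\psi=a_j-1=0$ for $j>k+r$. The first assertion follows.

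Finally, (8), (9) and $A_N=1$ give

$$\sum_jA_j^\theta\xi_j=\sum_jA_j^\theta t_j+\frac{A_N-1}\alpha\le\sqrt2\,N(2+23\ln N)\le34N\ln N .$$

On the other hand, $\sum A_j^\theta\beta_j\ge68N\ln N$. Hence $\|\xi-\beta\|\ge34N\ln N/\sqrt{2N}=\|\beta\|/4$. ∎

**IV. The lower bound.** We can now state the main result.

PROPOSITION 4.1. *There is an absolute constant $K_*\ge8$ with the following property. Let $C,D>0$, let $T\ge2$ be an integer, and take any generalized multiplier method with penalty bound $C$. Then there is a problem (1), with $m=n$ bounded by a polynomial in $T$, with $f$ strongly convex and of class $C^\infty$, and with $g(x)=x-b$, such that:*

(i) *$\nabla^2f$ and $\nabla^2p$ are Lipschitz with constant $K_*T^2\ln^5T\cdot C/D$;*

(ii) *$\|g(x(0))\|\le D$ and $\|u^*\|\le K_*T^2\ln^2T\cdot CD$;*

(iii) *with probability at least $3/4$, $\|g(x^k)\|\ge D/5$ for all $k\le T$.*

We shall embed $\psi$ in a random subspace, as in [10], [11]. The method may choose arbitrarily large multipliers, whereas Lemmas 3.3 and 3.4 hold only in a ball. We therefore first modify the conjugate function at large arguments.

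We use two elementary facts about a smooth strongly convex function $F$ and its conjugate $F^*$. First, differentiating $\nabla F^*(\nabla F(y))=y$ twice gives

$$\nabla^3F^*(\nabla F(y))[\nabla^2F(y)\eta]=-\nabla^3F(y)[\eta]. \tag{17}$$

Second, if two such functions coincide near $y$, their conjugates coincide near $\nabla F(y)$.

Let $Q$ be an $m\times N$ matrix with $\|Q\|\le1$, and let $\phi_Q$ be the conjugate of $y\mapsto\frac12\|y\|^2+\psi(Q^Ty)$. The point $y=\nabla\phi_Q(z)$ is determined by

$$z=y+Q\nabla\psi(Q^Ty). \tag{18}$$

We have $0\le\phi_Q(z)\le\frac12\|z\|^2$, $\|y\|\le\|z\|$ and $0\preceq\nabla^2\phi_Q\preceq I$. Lemma 3.3 and (17) give

$$|\nabla^3\phi_Q(z)[v]|\le KM_0\|\nabla^2\phi_Q(z)v\|^3\qquad(\|z\|\le2\rho). \tag{19}$$

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The Hessian of $\zeta(\|z\|/\rho)\phi_Q(z)$ is bounded in norm by an absolute constant, which we call $K_0-1$. Put $\mu=N^{-3}$ and

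$$S(z)=\tfrac\mu2\|z\|^2+K_0(\rho^4+\|z\|^4)^{1/2},\qquad G_Q(z)=\zeta(\|z\|/\rho)\phi_Q(z)+S(z),\qquad f_Q=G_Q^* .$$

Direct differentiation gives $\nabla S(z)=\varepsilon z$, where $\varepsilon=\mu+2K_0\|z\|^2(\rho^4+\|z\|^4)^{-1/2}$. It also gives

$$\varepsilon I\preceq\nabla^2S(z)\preceq3\varepsilon I,\qquad|\nabla^3S(z)[v]|\le K\|v\|^3/\rho=K(\mu\|v\|)^3. \tag{20}$$

Moreover,

$$\nabla G_Q(z)=\zeta y+\nu z,\qquad|\nu|\le K_1, \tag{21}$$

where $\zeta=\zeta(\|z\|/\rho)$, $\nu$ is a scalar and $K_1$ is an absolute constant. Put $C_*=1/(2K_1+2)$.

LEMMA 4.2. *The function $f_Q$ is strongly convex and of class $C^\infty$, it is minimized at $0$, and its Hessian is $KM_0$-Lipschitz on $\mathbb R^m$.*

Proof. We have $\mu I\preceq\nabla^2G_Q\preceq KI$ everywhere, and $\nabla^2G_Q\succeq I$ for $\|z\|\ge\rho$, where $\varepsilon\ge K_0$. Also $\nabla G_Q(0)=0$. This proves all assertions but the last. By (17) and polarization, it remains to show that

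$$|\nabla^3G_Q(z)[v]|\le KM_0\|\nabla^2G_Q(z)v\|^3.$$

For $\|z\|\ge\rho$, the product rule, (19) and (20) bound the left side by $KM_0\|v\|^3$, which suffices. For $\|z\|<\rho$ we have $G_Q=\phi_Q+S$. Hence

$$\mu\|v\|\le\varepsilon\|v\|\le\|\nabla^2G_Qv\|,\qquad\|\nabla^2\phi_Qv\|\le\|\nabla^2G_Qv\|+3\varepsilon\|v\|\le4\|\nabla^2G_Qv\|,$$

and (19) and (20) apply again. ∎

Now let $Q$ have orthonormal columns $q_1,\dots,q_N$, and put $Q_k=Q\Pi_k$ and $b=Q\beta$. For a point $x$ write $z=\nabla f_Q(x)$ and $y=\nabla\phi_Q(z)$. Then

$$\|x\|\le2\|b\|\quad\text{implies}\quad\|z\|\le10N^2\|b\|\ \text{ and }\ \|x-y\|\le20\|b\|/N. \tag{22}$$

Indeed, $\|z\|\le\|x\|/\mu\le N^4$, so $x=y+\varepsilon z$ with $\varepsilon\le2\mu$. Since $y^Tz\ge0$, we get $\|y\|\le\|x\|$. By (9) and (18), $\|z\|\le5N^2\|y\|$, and (22) follows.

LEMMA 4.3. *Let $N/2\le k\le N-r$, $0\le c\le C_*$ and $u\in\mathbb R^m$. Suppose that $w=cb-u$ satisfies*

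$$|q_j^Tw|\le\frac{\|w\|}{12\rho}\qquad(k<j\le N). \tag{23}$$

*Let $x$ minimize $f_Q(x)+u^T(x-b)+\frac c2\|x-b\|^2$. Then $f_Q=f_{Q_{k+r}}$ near $x$, and $\|x-b\|\ge\|b\|/5$.*

Proof. The optimality condition is $z+c\nabla G_Q(z)=w$. If $\|z\|>2\rho$, then $G_Q=S=G_{Q_{k+r}}$ near $z$, and $\|x\|>2\|b\|$ by (22). Both assertions follow in this case.

Let $\|z\|\le2\rho$ and put $\xi=Q^Ty$, so that $\|\xi\|\le2\rho$. By (21), $w=(1+c\nu)z+c\zeta y$. The choice of $C_*$ gives $\|w\|\le3\rho$, $1+c\nu\ge1/2$ and $0\le c\zeta\le1/2$. By (18),

$$\frac w{1+c\nu}=Q\nabla\psi(\xi)+\lambda y,\qquad\lambda=1+\frac{c\zeta}{1+c\nu}\in[1,2].$$

Multiplying by $q_j^T$ and using (23), we obtain (16). By Lemma 3.4, $\psi(Q^T\cdot)=\psi(Q_{k+r}^T\cdot)$ near $y$. Hence $\phi_Q=\phi_{Q_{k+r}}$ and $G_Q=G_{Q_{k+r}}$ near $z$, and so $f_Q=f_{Q_{k+r}}$ near $x$.

The last assertion is clear if $\|x\|>2\|b\|$. Otherwise Lemma 3.4 and (22) give

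$$\|x-b\|\ge\|\xi-\beta\|-\|x-y\|\ge\Big(\frac14-\frac{20}N\Big)\|b\|\ge\frac{\|b\|}5 .\qquad∎$$

Proof of Proposition 4.1. Choose a sufficiently large even $N\le KT\ln T$ with $Tr\le N/2$. Put $m=N^{21}$ and $k_i=N/2+ir$. Assume first that $C=C_*$ and $D=\|\beta\|$. Draw $Q$ uniformly among the matrices with orthonormal columns, independently of the method's random variable. Take $f=f_Q$ and $g(x)=x-b$.

Consider an auxiliary run of the method in which Step 2 of iteration $i$ uses $f_{Q_{k_i}}$ in place of $f_Q$. In this run, $w^i=C_ib-u^i$ depends only on the method's random variable and on the first $k_{i-1}$ columns of $Q$. Given these, each later column $q_j$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. The conditional mean of $(q_j^Tw^i)^2$ is therefore at most $\|w^i\|^2/(m-N)$. By Markov's inequality, the probability that (23) fails for $w=w^i$, $k=k_{i-1}$ and some $i\le T$ is at most

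$$\frac{144\rho^2NT}{m-N}\le\frac14 .$$

Suppose that there is no such failure. By Lemma 4.3, $f_Q$ and $f_{Q_{k_i}}$ coincide near the true minimizer for $(u^i,C_i)$. Both functions are strongly convex, so they give the same minimizer and the same recorded data. By induction, the true run coincides with the auxiliary run for $T$ iterations. Lemma 4.3 then gives $\|g(x^i)\|\ge\|b\|/5$ for all $i\le T$. By Fubini's theorem, (iii) holds for some fixed $Q$.

For this problem $p(y)=f_Q(b+y)$, so both Hessians are $KM_0$-Lipschitz. Since $0$ minimizes $f_Q$, the inequality $L(x(0),0,C)\le L(0,0,C)$ gives $\|g(x(0))\|\le\|b\|$. By (22), $\|u^*\|=\|\nabla f_Q(b)\|\le10N^2\|b\|$.

For general $C$ and $D$, put $\sigma=C/C_*$ and $\tau=D/\|\beta\|$. Use the objective $\sigma\tau^2f_Q(x/\tau)$ and the constraint $x-\tau b=0$. The new augmented Lagrangian satisfies

$$\tilde L(\tau x,\sigma\tau u,\sigma c)=\sigma\tau^2L(x,u,c).$$

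So the given method corresponds to a method with penalty bound $C_*$ for the unscaled problem. This gives (iii) and the first part of (ii). The Lipschitz constant becomes $KM_0\sigma/\tau\le KN^2\ln^3N\cdot C/D$, and the multiplier has norm at most $10\sigma N^2D$. Since $N\le KT\ln T$, the proof is complete. ∎

COROLLARY 4.4. *There is an absolute constant $c_0>0$ such that, for all sufficiently large $\kappa$ and $\Lambda$,*

$$\frac{c_0\,\kappa^{1/2}}{(\ln\kappa)^{5/2}}\le T_a\le25\kappa^{1/2},\qquad\quad\frac{c_0\,\Lambda^{1/4}}{(\ln\Lambda)^{7/4}}\le T_b\le53\Lambda^{1/4}.$$

*Moreover, let $T\ge2$ and $K_*^2T^4\ln^7T\le\Lambda$. Then for every generalized multiplier method with penalty bound $C$ there is a problem in $\mathcal P(M)$, with $\|u^*\|\le R$, on which with probability at least $3/4$*

$$\min_{k\le T}\|g(x^k)\|\ge\frac R{5K_*C\,T^2\ln^2T}. \tag{24}$$

Proof. The upper bounds are those of Proposition 2.3. If $T\ge2$ and $K_*T^2\ln^5T\le\kappa$, the problem of Proposition 4.1 lies in $\mathcal P(M)$. Also $\kappa>5$, that is, $D/5>C/M$. Hence $T_a>T$.

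Next let $K_*^2T^4\ln^7T\le\Lambda$, and apply Proposition 4.1 with $D=R/(K_*CT^2\ln^2T)$. Then $\|u^*\|\le R$ and $MD/C\ge K_*T^2\ln^5T>5$. This gives (24) and $T_b>T$. In both cases take the largest admissible $T$. ∎

By (4), updates that use only the values $g(x^k)$ attain (24) up to a factor of order $\ln^2T$. In this range, derivatives of any order therefore bring almost no gain in the worst case. The behaviour then changes abruptly: by (2) and Proposition 2.3, at most $53\Lambda^{1/4}+j$ minimizations give violation at most $2^{1-2^j}C/M$.

The lower bounds also apply to approximate minimization. The stopping criteria $\|\nabla_xL\|\le\varepsilon_k$ and $\|\nabla_xL\|\le\eta_k\|g(x^k)\|$ discussed in [3] accept the exact minimizer. Any estimate valid for all points accepted by such a criterion is thus subject to Corollary 4.4.

The bounds concern the search for the multiplier. In the example the constraint alone determines the primal solution, although examples with $m<n$ follow by adding free variables $x'$ and a term $\frac12\|x'\|^2$. Methods that raise the penalty above $C$, or whose updates use $f$ away from the intermediate minimizers, are not covered. We do not know whether the logarithmic factors can be removed.

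**References**

[1] J. D. Buys, *Dual algorithms for constrained optimization problems*, Thesis, University of Leiden, 1972.

[2] R. A. Tapia, Diagonalized multiplier methods and quasi-Newton methods for constrained optimization, *J. Optim. Theory Appl.* 22 (1977).

[3] Nguyen Dinh Hoa, On the convergence of the multiplier methods with approximate minimization, *Univ. Iagel. Acta Math.* 24 (1984).

[4] D. P. Bertsekas, On the convergence properties of second-order multiplier methods, *J. Optim. Theory Appl.* 25 (1978).

[5] Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* 178 (2019); arXiv:1705.07260.

[6] Q. Zhou, L. Chen, L. Luo, C. Liu, Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization, arXiv:2610.20345 (2026).

[7] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).

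[8] D. Kim, J. A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, *J. Optim. Theory Appl.* 188 (2021); arXiv:1803.06600.

[9] Yu. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, *Optim. Methods Softw.* 36 (2021).

[10] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.* 29 (2016).

[11] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).

[12] L. Brasco, G. Franzina, Convexity properties of Dirichlet integrals and Picone-type inequalities, *Kodai Math. J.* 37 (2014).
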